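# Kling-Gupta autoregression and its explosive roots

Claude

*Autonomous unpublished manuscript*

**Abstract**: The Kling-Gupta efficiency (KGE) is a standard calibration objective in hydrology, and its maximizer among linear models is an inflated ordinary least squares (OLS) fit. When the predictors are past values of the response, the fitted equation is also a dynamical system, and we ask whether it is stable. The population OLS autoregression of a stationary process always is. We prove that the Kling-Gupta autoregression is explosive at every order $p\ge2$ whenever the autocorrelation up to lag $p$ is decreasing, log-convex and not geometric. This covers linear reservoirs in parallel, a reservoir observed with noise, and the persistent Hurst-Kolmogorov process. Reservoirs in series give a stable model once the order reaches the number of reservoirs. We also determine exactly which explosive roots can occur: the only restriction, apart from conjugate symmetry, is that the product of their moduli be less than $\sqrt{2/(1+\mathrm{KGE})}$. For a high-order model fitted to white noise, the limiting fraction of explosive roots is $1/(2e)$.

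**Keywords**: autoregression; calibration; Hurst-Kolmogorov process; Kling-Gupta efficiency; linear reservoir; stability

## 1. Introduction

A hydrologic model is calibrated against one criterion and then often used for tasks which that criterion does not measure. A widely used criterion is the Kling-Gupta efficiency (Gupta et al. 2009) of predictions $\boldsymbol z$ against observations $\boldsymbol y$:

$$\mathrm{KGE}=1-\sqrt{\Big(1-\frac{\mu(\boldsymbol z)}{\mu(\boldsymbol y)}\Big)^2+\Big(1-\frac{\sigma(\boldsymbol z)}{\sigma(\boldsymbol y)}\Big)^2+\big(1-\rho(\boldsymbol z,\boldsymbol y)\big)^2}\tag{1.1}$$

Here $\mu$, $\sigma$ and $\rho$ are the sample mean, standard deviation and correlation.

Tyralis and Papacharalampous (2026) solved the calibration problem for linear models. Their *Kling-Gupta linear regression* divides the OLS slopes by the multiple correlation coefficient, so that the predictions have the variance of the observations. They applied it to daily discharge, with the discharges of the previous one or two days as predictors, and evaluated the one-step forecasts.

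With these predictors the regression is an autoregression, and inflating its slopes increases the gain of a feedback loop. This matters as soon as the model is iterated, for example to forecast a recession or to generate synthetic flows. Least squares comes with a guarantee here: for every stationary process and every order, the iterated population model returns to the mean. We ask what becomes of this guarantee under KGE calibration. To our knowledge, the question has not been studied.

The contributions are as follows:

(i) We prove that log-convex autocorrelation forces instability at every order, unless the model reduces to the persistence forecast (Section 3.2). Models with one or two lags are classified in Section 3.1.

(ii) For high orders, we reduce stability to whether the transfer function of the process omits one particular value. This shows that long memory gives explosive models and that reservoir cascades give stable ones (Section 3.3).

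(iii) We characterize all sets of explosive roots that are compatible with a given KGE (Section 3.4).

(iv) For white noise, where the population problem has no unique solution, we find the limit law of the estimator and count its explosive roots (Section 3.5).

Section 2 gives the background and Section 3 the results. Section 4 evaluates them for standard hydrologic processes, Section 5 relates them to earlier work, and Section 6 concludes. Appendix A collects notation and Appendix B contains the proofs.

## 2. Theoretical background

### 2.1 The autoregressive model

Let $y_t$ be a real, weakly stationary process with mean $\mu\ne0$ and autocorrelations $r_0=1,r_1,r_2,\dots$. We assume that every matrix $\boldsymbol R_p=(r_{|i-j|})_{i,j=1}^p$ is positive definite, and write $\boldsymbol r=(r_1,\dots,r_p)^{\mathsf T}$. An autoregression of order $p$ predicts

$$z_t=\mu+\sum_{j=1}^p a_j(y_{t-j}-\mu)\tag{2.1}$$

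Its *roots* $\lambda_1,\dots,\lambda_p$ are defined by $1-\sum_j a_j\zeta^j=\prod_i(1-\lambda_i\zeta)$. The model is *stable* if every $|\lambda_i|<1$. A root with $|\lambda_i|>1$ is *explosive*, and so is a model that has one. The iterated forecasts of an explosive model diverge geometrically, except when the initial anomalies lie in a proper subspace.

### 2.2 Estimating the autoregression with the squared error loss

The OLS coefficients $\boldsymbol\phi$ and the multiple correlation $\rho_p\in[0,1)$ satisfy

$$\boldsymbol R_p\boldsymbol\phi=\boldsymbol r,\qquad \rho_p^2=\boldsymbol\phi^{\mathsf T}\boldsymbol r\tag{2.2}$$

The polynomial $A_p(\zeta)=1-\sum_j\phi_j\zeta^j$ has no zeros in the closed unit disc, so the OLS model is stable (Lang and McClellan 1979). Its mean squared error (MSE) is $(1-\rho_p^2)\operatorname{Var}y_t$.

### 2.3 Estimating the autoregression with the Kling-Gupta efficiency

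We use the following result of Tyralis and Papacharalampous (2026, Sections 3.1.1 and 3.3). Suppose that the response has nonzero sample mean and variance, the predictors have a nonsingular sample covariance matrix $\boldsymbol S$, and their sample covariance $\boldsymbol s$ with the response is nonzero. Then the KGE is uniquely maximized by the slopes

$$\widehat{\boldsymbol a}=\frac{\sigma(\boldsymbol y)\,\boldsymbol S^{-1}\boldsymbol s}{\sqrt{\boldsymbol s^{\mathsf T}\boldsymbol S^{-1}\boldsymbol s}}\tag{2.3}$$

together with the intercept that matches the means. The maximum equals the sample multiple correlation.

Take $p$ lags as predictors and suppose $\rho_p>0$. If the process is strictly stationary and ergodic, $\widehat{\boldsymbol a}$ converges almost surely to $\boldsymbol a=\boldsymbol\phi/\rho_p$. We call eq. (2.1) with these coefficients the *Kling-Gupta autoregression*. Its KGE is $\rho_p$, its MSE is $2(1-\rho_p)\operatorname{Var}y_t$, and its polynomial is

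$$B_p(\zeta)=1-\sum_{j=1}^p a_j\zeta^j=\frac{A_p(\zeta)-(1-\rho_p)}{\rho_p}\tag{2.4}$$

Roots depend continuously on coefficients. Hence, when this model is stable or explosive, the fitted model almost surely has the same property for all sufficiently long records.

### 2.4 Impulse response

A purely nondeterministic process has a Wold representation $y_t-\mu=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$, where $\varepsilon_t$ are its innovations and $\psi_0=1$ (Brockwell and Davis 1991). The transfer function $\psi(\zeta)=\sum_j\psi_j\zeta^j$ has no zeros in the open unit disc, and $\rho_p$ increases to the limit $\rho_\infty$ given by

$$\sum_{j\ge0}\psi_j^2=\frac1{1-\rho_\infty^2}\tag{2.5}$$

We call $\psi$ *regular* if its series converges, and has no zeros, in a disc of radius greater than one. A linear reservoir with recession coefficient $\theta\in(0,1)$ and uncorrelated inflow has $\psi_j=\theta^j$.

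## 3. Stability of Kling-Gupta autoregression

### 3.1 Models with one or two lags

The following is established in Proof B.1.

**Result 1.** *Let $r_1\ne0$. For $p=1$, the Kling-Gupta slope is $\operatorname{sign}(r_1)$. For $p=2$, the model is explosive if $r_2>r_1^2$, is stable if $r_2<r_1^2$, and equals the one-lag model if $r_2=r_1^2$.*

With one lag and $r_1>0$, calibration therefore returns the *persistence forecast* $z_t=y_{t-1}$, whatever the recession rate of the catchment. Its KGE is $r_1$. With two lags, the model is explosive exactly when the OLS coefficient of the second lag is positive.

### 3.2 Log-convex autocorrelation

We say that the autocorrelation is *log-convex up to lag $p$* if it is positive and decreases at a slowing relative rate:

$$0<\frac{r_1}{r_0}\le\frac{r_2}{r_1}\le\dots\le\frac{r_p}{r_{p-1}}<1\tag{3.1}$$

Our main result is established in Proof B.2.

**Result 2.** *Let $p\ge2$ and assume eq. (3.1). Then*

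$$\sum_{j=1}^p a_j\ \ge\ 1+\frac{(\rho_p-r_1)^2}{2\rho_p r_1}\tag{3.2}$$

*If all ratios in eq. (3.1) are equal, the Kling-Gupta autoregression is the persistence forecast. Otherwise $\rho_p>r_1$ and the model has a real root greater than one.*

Within this class, the Kling-Gupta autoregression improves on persistence if and only if it is explosive. Proof B.3 verifies that the following processes give an explosive model for **every** $p\ge2$:

(i) two or more reservoirs in parallel, with distinct recession coefficients, that share one uncorrelated inflow;

(ii) one reservoir, or several in parallel, observed with independent white noise of any positive variance;

(iii) fractionally integrated noise with $0<d<1/2$ (Hosking 1981);

(iv) the Hurst-Kolmogorov process, or fractional Gaussian noise, with $1/2<H<1$.

If all $\phi_j$ were nonnegative, the weaker bound $\sum_ja_j\ge1$ would follow from the triangle inequality in $L^2$. However, eq. (3.1) does not give this sign pattern: $\boldsymbol r=(1/2,1/4,1/5)^{\mathsf T}$ has $\boldsymbol\phi=(1/2,-1/20,1/10)^{\mathsf T}$. Nor can log-convexity be weakened to convexity. The convex sequence $1,\,0.4,\,0.1$ gives a stable two-lag model by Result 1.

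### 3.3 Models with many lags

At high orders, stability depends on the values taken by the transfer function (Proof B.4).

**Result 3.** *Let the process be purely nondeterministic with $\rho_\infty>0$.*

*(a) If $\psi(\zeta_0)=1/(1-\rho_\infty)$ for some $|\zeta_0|<1$, the Kling-Gupta autoregression is explosive for all large $p$, with a root converging to $1/\zeta_0$.*

*(b) If $\psi$ is regular and omits the value $1/(1-\rho_\infty)$ on the closed unit disc, the model is stable for all large $p$.*

*(c) The hypothesis of (b) holds if $\psi$ is regular and the sequence $\psi_j$ is positive, log-concave and not geometric.*

*For an autoregressive process of order $N$, these conclusions hold for every $p\ge N$.*

Part (a) applies whenever $\psi(x)\to\infty$ as $x\uparrow1$, by the intermediate value theorem. Every stationary, invertible ARFIMA process with $d>0$ thus gives explosive models at high orders, whatever its short-memory component.

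Part (c) applies to a cascade of $N\ge2$ reservoirs in series, for which $\psi(\zeta)=\prod_{i=1}^N(1-\theta_i\zeta)^{-1}$. Its coefficients are not geometric, and they are log-concave because convolution preserves log-concavity (Hoggar 1974). The Kling-Gupta autoregression of a cascade is therefore **stable for every $p\ge N$**.

### 3.4 Attainable explosive roots

The KGE of a model limits how explosive it can be, and imposes nothing else (Proof B.5).

**Result 4.** *Let $0<\rho<1$. Let $\Lambda$ be a finite, possibly empty, multiset of complex numbers of modulus greater than one, closed under conjugation. The following are equivalent:*

*(a) some stationary process has a Kling-Gupta autoregression of some finite order whose KGE is $\rho$ and whose explosive roots are exactly $\Lambda$;*

*(b) the moduli satisfy*

$$\prod_{\lambda\in\Lambda}|\lambda|<\sqrt{\frac2{1+\rho}}\tag{3.3}$$

*When (b) holds, the process can be chosen to be autoregressive and the model to have no root of modulus one.*

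In particular, no Kling-Gupta autoregression has a root of modulus $\sqrt2$ or more. On the other hand, at every KGE in $(0,1)$ there are stable models, and there are models with any number of explosive roots.

A very simple process approaches the bound. A reservoir observed with white noise has $\psi(\zeta)=1+c\zeta/(1-\theta\zeta)$ with $0<c<\theta$, and $\rho_\infty$ runs through $(0,\theta)$ as the noise level varies. Eq. (2.5) gives $c^2/(1-\theta^2)=\rho_\infty^2/(1-\rho_\infty^2)$. By Result 3(a), there is a root converging to

$$\lambda=\theta+\sqrt{(1-\theta^2)\,\frac{1-\rho_\infty}{1+\rho_\infty}}\tag{3.4}$$

When $\theta^2=(1+\rho_\infty)/2$, this equals both $\sqrt{2/(1+\rho_\infty)}$ and $1/\theta$. Calibration then turns the recession rate of the reservoir into an equal rate of growth.

### 3.5 The zero cross-covariance case

When the lags carry no information, every slope vector that matches the variance is optimal in the population. Tyralis and Papacharalampous (2026) note that the limit points of the estimator then lie on an ellipsoid. For independent data, the limit law and its roots can be described precisely (Proof B.6).

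**Result 5.** *Let $y_t$ be independent and identically distributed, with nonzero mean and finite positive variance. For fixed $p$, the estimator (2.3) converges in distribution to a uniform vector on the unit sphere of $\mathbb R^p$. Let $N_p$ be the number of explosive roots of the model with these random coefficients, and $M_p$ the product of their moduli. As $p\to\infty$, in probability,*

$$\frac{N_p}{p}\to\frac1{2e}\approx0.184,\qquad M_p\to\exp\Big(\frac12\int_1^\infty\frac{e^{-u}}u\,du\Big)\approx1.116\tag{3.5}$$

For the same data and fixed $p$, all roots of the fitted OLS model converge to zero.

## 4. Applications

We evaluate the two-lag model, which is the larger of the two used by Tyralis and Papacharalampous (2026), for five processes. The entries of Table 1 are population values obtained from eq. (B.1) and the quadratic formula.

**Table 1.** Two-lag autoregressions. The root columns give the largest modulus, and the last column gives the bound in eq. (3.3).

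| Process | KGE of persistence | KGE of model | OLS root | Kling-Gupta root | Bound |
|---|---|---|---|---|---|
| One reservoir, $\theta=0.9$ | 0.900 | 0.900 | 0.900 | 1.000 | 1.026 |
| The same, with noise forming 10% of the variance | 0.810 | 0.819 | 0.879 | 1.030 | 1.048 |
| Parallel, $\theta=0.9$ and $0.5$, equal inflow shares | 0.777 | 0.779 | 0.815 | 1.020 | 1.060 |
| Series, $\theta=0.9$ and $0.5$ | 0.966 | 0.973 | 0.900 | 0.955 | 1.007 |
| Hurst-Kolmogorov, $H=0.75$ | 0.414 | 0.428 | 0.572 | 1.104 | 1.183 |

The same two reservoirs give a stable model in series and an explosive one in parallel. In the parallel case, the second lag raises the KGE by about 0.002 and produces a mode that doubles every 35 steps. We have not refitted observed catchments. For a two-lag model, Result 1 reduces that check to the sign of one coefficient.

## 5. Discussion

### 5.1 Comparison with extant literature

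The closest work is that of Tyralis and Papacharalampous (2026), who supply the estimator and its one-step performance but do not consider its dynamics. The same slopes arise in inflated regression (Klein et al. 1959), in streamflow record extension with one predictor (Hirsch 1982), and in prediction that maximizes concordance correlation (Kim et al. 2023). Our results apply to these methods whenever the predictors are lags of the response. Von Storch (1999) criticized inflation on the different ground that it attributes unexplained variance to the predictors.

Several steps in the proofs adapt known ideas:

(i) Positivity of $\boldsymbol R_p^{-1}\mathbf 1$ for convex kernels is known from Alfonsi et al. (2012). We reprove the case we need. The comparison with $\boldsymbol\phi$ that leads to eq. (3.2) is, to our knowledge, new.

(ii) Mishura et al. (2022) proved log-convexity for fractional Gaussian noise and conjectured that its prediction coefficients are positive. Result 2 does not need that property.

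(iii) Treating a change of feedback gain as a problem about omitted values is familiar in control theory (Tannenbaum 1980). Comparing log-concave sequences with geometric ones is also standard (Melbourne and Tkocz 2021).

(iv) The necessity of eq. (3.3) uses the classical reflection of roots in the unit circle. The main content of Result 4 is the converse.

(v) Result 5 uses standard methods for the zeros of Gaussian polynomials; see Edelman and Kostlan (1995).

### 5.2 Thinking about iterated forecasts

Instability does not affect the one-step optimality of Kling-Gupta regression. It arises when an inflated forecast is fed back as if it were an observation and is inflated again. A modeler who wants a high KGE at several lead times can fit a separate regression for each lead time, which involves no feedback. A modeler who wants to simulate from the fitted equation should inspect its roots, since by Result 4 no KGE below one certifies stability.

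### 5.3 Future work

We have not settled the stability of a cascade fitted with $3\le p<N$ lags. Result 4 allows any order, and the best version of eq. (3.3) for a fixed order remains to be found. Models with rainfall as an additional predictor, and nonlinear autoregressions, are outside the present analysis.

## 6. Conclusions

Calibrating an autoregression with the KGE gives up the stability that least squares guarantees. With one lag and positive autocorrelation, the result is the persistence forecast. With more lags and log-convex autocorrelation, any improvement on persistence makes the model explosive. Reservoir cascades fitted at sufficient order remain stable. Across all processes and orders, the explosive roots are constrained only by conjugate symmetry and the bound $\sqrt{2/(1+\mathrm{KGE})}$ on the product of their moduli.

## Appendix A. Notation and standard facts

The vector of ones is $\mathbf 1$, and $x_+=\max(x,0)$. For a power series $f(\zeta)=\sum_jf_j\zeta^j$, we write $\|f\|^2=\sum_j|f_j|^2$. If $\|f\|<\infty$, then $f$ has radial boundary values almost everywhere on the unit circle, with mean $f(0)$ and mean square $\|f\|^2$. Convergence in this norm implies locally uniform convergence in the open disc (Duren 1970).

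We use Jensen's formula in the form

$$\frac1{2\pi}\int_0^{2\pi}\log|1-we^{i\omega}|\,d\omega=(\log|w|)_+\tag{A.1}$$

For a real polynomial $C(\zeta)=\sum_jC_j\zeta^j$, we put

$$V(C)=\frac{\operatorname{Var}\big(\sum_jC_jy_{t-j}\big)}{\operatorname{Var}y_t}=\int|C(e^{i\omega})|^2\,dF(\omega)\tag{A.2}$$

where $F$ is the normalized spectral measure. Among polynomials of degree at most $p$ with $C(0)=1$, the unique minimizer of $V$ is $A_p$. By Sections 2.2 and 2.3, $V(A_p)=1-\rho_p^2$ and $V(B_p)=2(1-\rho_p)$.

## Appendix B. Proofs

**Proof B.1** (Models with one or two lags, Section 3.1)

For $p=1$, we have $\phi_1=r_1$ and $\rho_1=|r_1|$. For $p=2$, eq. (2.2) gives

$$\phi_2=\kappa:=\frac{r_2-r_1^2}{1-r_1^2},\qquad\phi_1=r_1(1-\kappa),\qquad\rho_2^2=r_1^2+\kappa^2(1-r_1^2)\tag{B.1}$$

Here $|\kappa|<1$ because $\rho_2<1$. Since $\rho_2^2-\kappa^2=r_1^2(1-\kappa^2)>0$, we have $|a_2|<1$. The polynomial $\lambda^2-a_1\lambda-a_2$ then has both roots inside the unit circle if $|a_1|+a_2<1$, and a real root outside it if $|a_1|+a_2>1$.

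Put $u=|r_1|$, so that $|\phi_1|+\phi_2=u+\kappa(1-u)$. If $\kappa<0$, this is less than $u<\rho_2$, and the model is stable. If $\kappa>0$, then

$$\big(u+\kappa(1-u)\big)^2-\rho_2^2=2u(1-u)\kappa(1-\kappa)>0$$

and the model is explosive. If $\kappa=0$, the second lag drops out. ∎

**Proof B.2** (Log-convex autocorrelation, Section 3.2)

By eq. (3.1), the sequence $r_0,\dots,r_p$ is strictly decreasing. It is also strictly convex, because for $1\le k\le p-1$,

$$\delta_k:=r_{k-1}-2r_k+r_{k+1}>2\sqrt{r_{k-1}r_{k+1}}-2r_k\ge0$$

For weights $\nu_0,\dots,\nu_p$, define $U(i)=\sum_{l=0}^p\nu_l\,r_{|i-l|}$ for $0\le i\le p$.

(i) *If the weights are nonnegative and not all zero, and $U(1)=\dots=U(p)$, then $\nu_2,\dots,\nu_p>0$.*

If $\nu_j=0$ for some $1\le j\le p-1$, then

$$U(j-1)-2U(j)+U(j+1)=\sum_{l\ne j}\nu_l\,\delta_{|l-j|}>0\tag{B.2}$$

For $j\ge2$ the left side is zero, which is a contradiction. If $\nu_p=0$, then

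$$U(p-1)-U(p)=\sum_{l<p}\nu_l\,(r_{p-1-l}-r_{p-l})>0$$

which is again a contradiction. This step uses only strict decrease and strict convexity.

(ii) *The vector $\boldsymbol w=\boldsymbol R_p^{-1}\mathbf 1$ has positive entries.*

For $t\in[0,1]$, let $\boldsymbol w(t)=\big((1-t)\boldsymbol I+t\boldsymbol R_p\big)^{-1}\mathbf 1$. This vector is continuous in $t$, equals $\mathbf 1$ at $t=0$, and satisfies $w_1(t)=w_p(t)$ by symmetry. Suppose that some entry vanishes, and take the first $t>0$ at which this happens. The sequence $1,tr_1,\dots,tr_p$ is strictly decreasing and strictly convex. Step (i), applied to it with $\nu_0=0$ and $\nu_j=w_j(t)$, gives $w_2(t),\dots,w_p(t)>0$. Hence $w_1(t)>0$ as well, a contradiction.

(iii) *A first inequality.*

Put $q=\sum_j\phi_j=\boldsymbol w^{\mathsf T}\boldsymbol r$ and $c=\max_j\phi_j/w_j$. The first rows of $\boldsymbol R_p\boldsymbol w=\mathbf 1$ and $\boldsymbol R_p\boldsymbol\phi=\boldsymbol r$ read

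$$\sum_jw_jr_{j-1}=1,\qquad\sum_j\phi_jr_{j-1}=r_1$$

Since $\boldsymbol w$ is positive, the first identity shows that $q$ is a weighted average of the ratios $r_j/r_{j-1}$. Therefore $r_1\le q<1$. Eq. (3.1) also gives $r_j-r_1r_{j-1}\ge0$, so

$$\rho_p^2-r_1^2=\sum_j\phi_j(r_j-r_1r_{j-1})\le c\sum_jw_j(r_j-r_1r_{j-1})=c\,(q-r_1)\tag{B.3}$$

(iv) *A second inequality.*

Take $\nu_0=1$ and $\nu_j=cw_j-\phi_j\ge0$ for $j\ge1$. Then

$$U(i)=r_i+c-r_i=c\quad(1\le i\le p),\qquad U(0)=1+cq-\rho_p^2$$

By the choice of $c$, some $\nu_j$ vanishes, and by step (i) it must be $\nu_1$. We apply eq. (B.2) with $j=1$ and keep only the term $l=0$:

$$1+cq-\rho_p^2-c\ \ge\ \delta_1=1-2r_1+r_2\ \ge\ (1-r_1)^2$$

Equivalently,

$$c\,(1-q)\le2r_1(1-r_1)-(\rho_p^2-r_1^2)\tag{B.4}$$

(v) *Conclusion.*

Multiply eq. (B.3) by $1-q>0$ and eq. (B.4) by $q-r_1\ge0$. Together they give

$$(\rho_p^2-r_1^2)\big[(1-q)+(q-r_1)\big]\le2r_1(1-r_1)(q-r_1)$$

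Dividing by $1-r_1$ yields $\rho_p^2+r_1^2\le2r_1q$. This is eq. (3.2), because $\sum_ja_j=q/\rho_p$.

If all ratios are equal, then $\boldsymbol\phi=(r_1,0,\dots,0)^{\mathsf T}$ and $\boldsymbol a=(1,0,\dots,0)^{\mathsf T}$. Otherwise $(r_1,0,\dots,0)^{\mathsf T}$ does not solve eq. (2.2), so $\rho_p>r_1$ by uniqueness of the OLS minimizer. Eq. (3.2) then gives $B_p(1)<0<B_p(0)$. Thus $B_p$ has a zero in $(0,1)$, whose reciprocal is a root greater than one. ∎

**Proof B.3** (The examples of Section 3.2)

In each case we verify eq. (3.1) for all $p$, with $r_2>r_1^2$.

(i) Parallel reservoirs with inflow shares $c_i>0$ have response $\sum_ic_i\theta_i^j$ to a unit inflow. Their autocovariance at lag $k$ is proportional to

$$\sum_i\theta_i^k\sum_l\frac{c_ic_l}{1-\theta_i\theta_l}$$

This is a positive mixture of distinct decreasing geometric sequences. It is strictly log-convex by the Cauchy-Schwarz inequality.

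(ii) Independent white noise increases only the autocovariance at lag zero. It lowers the first ratio in eq. (3.1) and leaves the others unchanged.

(iii) For fractionally integrated noise, $r_k/r_{k-1}=(k-1+d)/(k-d)$ (Hosking 1981). For $0<d<1/2$ these ratios lie in $(0,1)$ and strictly increase.

(iv) Put $s=2H\in(1,2)$. For $k\ge1$,

$$r_k=\frac{(k+1)^s-2k^s+(k-1)^s}2=\frac{s(s-1)}2\int_{-1}^1(1-|u|)(k+u)^{s-2}\,du$$

The integrand is positive, decreasing and log-convex in $k$, so the sequence $(r_k)_{k\ge1}$ has the same properties. It remains to check lag zero. We have $r_1=2^{s-1}-1<1$ and

$$4\,(r_2-r_1^2)=3^s\big(2-(4/3)^s-2\cdot3^{-s}\big)$$

The bracket is strictly concave in $s$ and vanishes at $s=1$ and $s=2$. It is therefore positive in between. ∎

**Proof B.4** (Models with many lags, Section 3.3)

For a real polynomial $C$ with $C(0)=1$, the Wold representation gives

$$V(C)=(1-\rho_\infty^2)\big(1+\|C\psi-1\|^2\big)$$

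Thus $A_p$ minimizes $\|C\psi-1\|$ over such polynomials of degree at most $p$. Since $V(A_p)\to1-\rho_\infty^2$, we have $\|A_p\psi-1\|\to0$. By eq. (2.4),

$$\rho_pB_p\to\frac1\psi-(1-\rho_\infty)\tag{B.5}$$

locally uniformly in the open disc.

(a) The limit in eq. (B.5) vanishes at $\zeta_0$ and equals $\rho_\infty\ne0$ at the origin. By Hurwitz's theorem, $B_p$ has a zero converging to $\zeta_0$.

(b) Let $T_p$ be the Taylor polynomial of degree $p$ of $1/\psi$. By regularity, there is $\eta<1$ such that $T_p-1/\psi=O(\eta^p)$ uniformly on the closed disc. Hence

$$\|A_p\psi-1\|\le\|T_p\psi-1\|=O(\eta^p)$$

As $|\psi|$ is bounded below on the circle, $\|A_p-T_p\|=O(\eta^p)$. On the closed disc, $|A_p-T_p|\le\sqrt{p+1}\,\|A_p-T_p\|\to0$. The convergence in eq. (B.5) is therefore uniform on the closed disc, where the limit has no zeros. So $B_p$ has none there for large $p$.

(c) Put $\vartheta=1-1/\psi(1)\in(0,1)$ and $g_j=\vartheta^j$, so that $\sum_jg_j=\sum_j\psi_j$. The sequence $\psi_j/g_j$ is log-concave and starts at one. Hence the indices with $\psi_j\ge g_j$ form an initial interval. This interval is finite, say $\{0,\dots,m\}$, because the two sequences differ and have equal sums. It follows that

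$$\sum_jg_j(\psi_j-g_j)=\sum_j(g_j-g_m)(\psi_j-g_j)\ge0$$

Consequently,

$$\sum_j\psi_j^2\ge\sum_jg_j^2+\sum_j(\psi_j-g_j)^2>\frac1{1-\vartheta^2}$$

By eq. (2.5), $\rho_\infty>\vartheta$. On the closed disc, therefore,

$$|\psi(\zeta)|\le\psi(1)=\frac1{1-\vartheta}<\frac1{1-\rho_\infty}$$

Finally, an autoregressive process of order $N$ has $A_p=1/\psi$ and $\rho_p=\rho_\infty$ for $p\ge N$. In that case eq. (B.5) is an identity. ∎

**Proof B.5** (Attainable explosive roots, Section 3.4)

Write $M=\prod_{\lambda\in\Lambda}|\lambda|$. On the unit circle,

$$|1-\lambda\zeta|=|\lambda|\,|1-\zeta/\bar\lambda|\tag{B.6}$$

(i) *Necessity.*

Form $\widetilde B$ from $B_p$ by replacing each explosive root $\lambda$ with $1/\bar\lambda$. This is a real polynomial of the same degree, with $\widetilde B(0)=1$. Eqs. (A.2) and (B.6) give

$$2(1-\rho)=V(B_p)=M^2V(\widetilde B)\ge M^2(1-\rho^2)$$

Hence $M^2\le2/(1+\rho)$, and equality would force $\widetilde B=A_p$. In modulus, the leading coefficients of $\widetilde B$ and $A_p$ are $M^{-2}$ and $\rho$ times that of $B_p$. Equality would thus give $1=\rho M^2=2\rho/(1+\rho)$, which is false for $\rho<1$.

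(ii) *Sufficiency: reduction.*

Assume eq. (3.3). It implies $\rho M<1$, because $2\rho^2<1+\rho$. Let $P(\zeta)=\prod_{\lambda\in\Lambda}(1-\lambda\zeta)$. We seek a real polynomial $C$ with $C(0)=1$ such that $C$ and $A:=1-\rho+\rho PC$ have no zeros in the closed disc, and

$$\|1/A\|^2=\frac1{1-\rho^2}\tag{B.7}$$

This suffices. The autoregressive process with polynomial $A$ has $A_p=A$ for $p=\deg A$. It has $\rho_p=\rho$ by eqs. (2.5) and (B.7), and so $B_p=PC$ by eq. (2.4).

(iii) *A family of analytic candidates.*

Define

$$b(\zeta)=\frac{P(\zeta)}{M\prod_{\lambda\in\Lambda}(1-\zeta/\bar\lambda)}$$

This function has real coefficients and is analytic near the closed disc. It satisfies $b(0)=1/M$, and $|b|=1$ on the circle by eq. (B.6). For $0\le t\le1$, put

$$m_t=\frac{\rho}{1+t(1-\rho)},\qquad\tau_t=-\log(Mm_t)>0$$

$$h_t(\zeta)=b(\zeta)\exp\Big(-\tau_t\frac{1+t\zeta}{1-t\zeta}\Big),\qquad G_t=(1-\rho)\,\frac{1+t\,h_t}{1-h_t}$$

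We have $h_t(0)=m_t$, which gives $G_t(0)=1$. For $t<1$, the function $h_t$ is analytic near the closed disc and $|h_t|<1$ on it. So $G_t$ is analytic and has no zeros there. Moreover,

$$G_t-(1-\rho)=\frac{(1-\rho)(1+t)\,h_t}{1-h_t}=\rho\,P\,C_t$$

where $C_t$ has real coefficients, is analytic and zero-free on the closed disc, and satisfies $C_t(0)=1$.

(iv) *The norms at the two ends.*

At $t=0$ we have $h_0=\rho Mb$, so

$$\|1/G_0\|^2=\frac{1-2\rho+\rho^2M^2}{(1-\rho)^2}<\frac1{1-\rho^2}$$

The inequality is a rearrangement of eq. (3.3).

At $t=1$, the function $h_1$ is nonconstant, and it is analytic with modulus one at every point of the circle except $\zeta=1$. Hence

$$\frac1{G_1}=\frac{1-h_1}{(1-\rho)(1+h_1)}$$

has purely imaginary boundary values almost everywhere. Its value at the origin is one, so Appendix A shows that $\|1/G_1\|=\infty$. As $t\uparrow1$, each Taylor coefficient of $1/G_t$ converges to that of $1/G_1$. Fatou's lemma gives $\|1/G_t\|\to\infty$. Fix $t_1<1$ with $\|1/G_{t_1}\|^2>1/(1-\rho^2)$.

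(v) *Passing to polynomials.*

By compactness, the functions $C_t$ with $0\le t\le t_1$ are analytic on a common disc of radius greater than one, and jointly continuous in $(t,\zeta)$. Their Taylor polynomials $C_{t,n}$ therefore converge uniformly in $t$ and $|\zeta|\le1$ as $n\to\infty$.

For large $n$, neither $C_{t,n}$ nor $A_{t,n}:=1-\rho+\rho PC_{t,n}$ has a zero in the closed disc, for any $t\le t_1$. For large $n$, the continuous function $t\mapsto\|1/A_{t,n}\|^2$ also lies below $1/(1-\rho^2)$ at $t=0$ and above it at $t=t_1$. At some intermediate $t$, eq. (B.7) holds, and we take $C=C_{t,n}$. ∎

**Proof B.6** (The zero cross-covariance case, Section 3.5)

Let $v=\operatorname{Var}y_t$ and let $n$ be the sample size. The products $(y_t-\mu)(y_{t-j}-\mu)$, for $j=1,\dots,p$, form a stationary ergodic martingale difference vector with covariance $v^2\boldsymbol I$. Centering by sample means changes $\boldsymbol s$ by $O_P(1/n)$. The martingale central limit theorem therefore shows that $\sqrt n\,\boldsymbol s/v$ converges in distribution to a standard normal vector $\boldsymbol g$. Also $\boldsymbol S\to v\boldsymbol I$ and $\sigma^2(\boldsymbol y)\to v$. By eq. (2.3), $\widehat{\boldsymbol a}$ converges in distribution to $\boldsymbol a=\boldsymbol g/\|\boldsymbol g\|_2$, which is uniform on the sphere.

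For real $x$, put $X_p(\omega)=\sum_ja_je^{jx/p+ij\omega}$. Eq. (A.1) and conjugate symmetry give

$$J_p(x):=\frac1\pi\int_0^\pi\log|1-X_p(\omega)|\,d\omega=\sum_{l=1}^p\Big(\log|\lambda_l|+\frac xp\Big)_+\tag{B.8}$$

(i) *Limit in distribution.*

Let $\sigma^2(x)=\int_0^1e^{2xt}\,dt$. We have $\|\boldsymbol g\|_2^2/p\to1$ in probability and $p^{-1}\sum_je^{2jx/p}\to\sigma^2(x)$. For fixed $\alpha\notin2\pi\mathbb Z$, the geometric sum $p^{-1}\sum_je^{2jx/p+ij\alpha}$ tends to zero. Hence, for distinct $\omega,\omega'\in(0,\pi)$, the pair $(X_p(\omega),X_p(\omega'))$ converges in distribution to two independent copies of $\sigma(x)Z$, where $Z$ is standard complex normal.

(ii) *Uniform integrability.*

We have $\mathbb E|X_p(\omega)|^2\le e^{2|x|}$. The real part of $X_p(\omega)$ is distributed as a multiple of $a_1$. For $p\ge3$ it is either zero or has a symmetric density that is nonincreasing on $(0,\infty)$. Such a density is at most one on $[1/2,3/2]$. Therefore

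$$\mathbb P\big(|1-X_p(\omega)|<t\big)\le2t\qquad(0<t\le1/2)$$

These two bounds show that every moment of $\log|1-X_p(\omega)|$ is bounded uniformly in $p\ge3$ and $\omega$.

(iii) *Conclusion.*

By steps (i) and (ii) and dominated convergence, $\mathbb EJ_p(x)\to J(x)$ and $\mathbb EJ_p(x)^2\to J(x)^2$, where

$$J(x)=\mathbb E\log|1-\sigma(x)Z|=\mathbb E\big(\log|\sigma(x)Z|\big)_+=\frac12\int_{1/\sigma^2(x)}^\infty\frac{e^{-u}}u\,du$$

The second equality is eq. (A.1), and the third uses that $|Z|^2$ is standard exponential. Thus $J_p(x)\to J(x)$ in probability. Since $J_p(0)=\log M_p$, the second limit in eq. (3.5) follows.

For $x>0$, eq. (B.8) gives

$$\frac{J_p(0)-J_p(-x)}x\le\frac{N_p}p\le\frac{J_p(x)-J_p(0)}x$$

Letting $p\to\infty$ and then $x\downarrow0$ shows that $N_p/p\to J'(0)$ in probability. Both $\sigma^2$ and its derivative equal one at $x=0$, so $J'(0)=1/(2e)$. ∎
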